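# The Number of Product Distributions Needed in Converse Bounds for Almost Every Discrete Memoryless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite blocklength converse bounds often compare the channel with polynomially many product output distributions. We determine what is lost when only $L$ of them are allowed. The results hold for almost every discrete memoryless channel without input cost, for large blocklength $n$, and for error probabilities $e^{-cn}\le\varepsilon<1/2$, where $c>0$ depends on the channel. The best meta-converse using a mixture of $L$ product distributions exceeds the logarithm of the optimal code size by $n\,\Theta(\tau)^L+O(1)$, where $\tau=|\Phi^{-1}(\varepsilon)|/\sqrt n$. A bounded loss therefore needs exactly two distributions for fixed $\varepsilon$, exactly $\lceil 2/(1-b)\rceil$ for $\varepsilon=e^{-n^b}$ with $0<b<1$, and $\Theta(\log n)$ for exponentially small $\varepsilon$. In the last case, the least loss attainable by Oohama's converse lemma with i.i.d. distributions is $\log\log n+O(1)$.

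## I. Introduction

Oohama [1] extended the information spectrum converse of Verdú and Han [2] to a list of $L$ output distributions, at the price of a factor $L$. His bound for a discrete memoryless channel (DMC) uses one distribution for each output type, so $L$ has order $n^{|\mathcal Y|-1}$. Hayashi [3] and Tomamichel and Tan [4] use mixtures of polynomially many i.i.d. distributions. The latter obtain the third order term $\frac12\log n$, and their method is carried to moderate deviations in [5].

We ask how short the list can be. For almost every DMC without input cost, and for error probabilities from a constant below $1/2$ down to $e^{-cn}$, we prove matching upper and lower bounds. Until the loss becomes bounded, each further distribution multiplies it by a factor of order $|\Phi^{-1}(\varepsilon)|/\sqrt n$. The lower bound applies to the full meta-converse [6], with arbitrary weights and nonstationary product distributions.

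The closest earlier results concern a single auxiliary distribution or channel. One auxiliary DMC for all codewords gives Haroutunian's exponent [7], which can exceed the sphere packing exponent. Palaiyanur and Sahai [8] showed that this gap vanishes when letters are grouped into long blocks. Polyanskiy [9] found that the optimal output distribution for the erasure channel is not a product. We know of no earlier quantitative lower bound for mixtures of two or more product distributions.

Our upper bound uses the one-parameter family of output distributions of Shannon, Gallager and Berlekamp [10], with Gaussian weights as in [4]. Our lower bound rests on the fact that one product distribution can serve only a short interval of input types, when length is measured on a hyperbolic scale.

## II. Converse Bounds for Discrete Memoryless Channels

Let $W$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$. Write $W_x=W(\cdot|x)$ and $W^n_{\mathbf x}=W^n(\cdot|\mathbf x)$. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\mathcal P(\mathcal Y)$ is the set of distributions on $\mathcal Y$. Let $M^*=M^*(n,\varepsilon)$ be the largest size of a code of length $n$ with average error probability at most $\varepsilon$. There is no cost constraint.

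Let $\beta_{1-\varepsilon}(P,Q)$ be the minimum of $\mathrm E_Q\Psi$ over tests $0\le\Psi\le1$ with $\mathrm E_P\Psi\ge1-\varepsilon$. We recall two converse bounds.

**Theorem 1 (Polyanskiy, Poor and Verdú [6, Theorem 27]).** For every distribution $Q$ on $\mathcal Y^n$,
$$M^*\le\sup_{p\in\mathcal P(\mathcal X^n)}\frac1{\beta_{1-\varepsilon}(p\times W^n,\;p\times Q)}.\tag{1}$$

For a list of distributions $Q^{(1)},\dots,Q^{(L)}$ on $\mathcal Y^n$, set
$$\pi(\lambda):=\min_{\mathbf x}W^n_{\mathbf x}\Big\{\mathbf y:\ W^n_{\mathbf x}(\mathbf y)\le e^{\lambda}\max_lQ^{(l)}(\mathbf y)\Big\}.\tag{2}$$

**Theorem 2 (Oohama [1, Lemma 2], in code-independent form).** If $\pi(\lambda)>\varepsilon$, then
$$M^*\le\frac{Le^\lambda}{\pi(\lambda)-\varepsilon}.\tag{3}$$

**Definition 1.** Let $M_L=M_L(n,\varepsilon)$ be the infimum of the right side of (1) over all mixtures $Q$ of at most $L$ product distributions $q_1\times\dots\times q_n$. Let $N_L=N_L(n,\varepsilon)$ be the infimum of the right side of (3) over all lists of $L$ i.i.d. distributions and all $\lambda$ with $\pi(\lambda)>\varepsilon$.

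The statistic $n\underline I$ of [1] equals $\min_q\log\big(W^n_{\mathbf x}(\mathbf y)/q^n(\mathbf y)\big)$, where $q$ ranges over the output types. Hence the converse in [1, Theorem 3] is (3) for a list of
$$\nu_n=\binom{n+|\mathcal Y|-1}{|\mathcal Y|-1}$$
i.i.d. distributions.

If $\mathrm E_{p\times W^n}\Psi\ge1-\varepsilon$, then restricting $\Psi$ to the event in (2) gives
$$\pi(\lambda)-\varepsilon\le e^\lambda\sum_{\mathbf x,\mathbf y}p(\mathbf x)\Psi(\mathbf x,\mathbf y)\max_lQ^{(l)}(\mathbf y).\tag{4}$$
Taking the uniform mixture of the list in (1), we get
$$M^*\le M_L\le N_L.\tag{5}$$

Let $C$ be the capacity and $q^*$ the capacity achieving output distribution. Set
$$\mathcal S:=\{x:D(W_x\|q^*)=C\},\qquad v(x):=\mathrm{Var}_{W_x}\Big[\log\frac{W_x}{q^*}\Big].$$

**Definition 2.** The channel $W$ is *regular* if the following hold.

- a) All its entries are positive.
- b) The rows $W_x$, $x\in\mathcal S$, are linearly independent, and the capacity achieving input $P^*$, which is then unique, is positive on $\mathcal S$.
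- c) The function $v$ is not constant on $\mathcal S$.

For a regular channel we have $|\mathcal S|\ge2$, $C>0$, and $v>0$ on $\mathcal S$.

**Property 1.** If $|\mathcal X|,|\mathcal Y|\ge2$, then Lebesgue almost every channel is regular.

The Appendix contains the proof. Some asymmetry condition such as c) is necessary for our lower bound. For the binary symmetric channel, the uniform distribution is already optimal in (1) [9].

## III. Main Results

From now on $W$ is regular. The symbols $c,K,\tau_0,n_0$ denote positive constants depending only on $W$, and $c,K$ may change from line to line. Every statement in this section assumes
$$n\ge n_0,\qquad0<\varepsilon<\tfrac12,\qquad\tau:=\frac z{\sqrt n}\le\tau_0,\quad\text{where }z:=-\Phi^{-1}(\varepsilon).\tag{6}$$
The condition on $\tau$ holds whenever $\varepsilon\ge e^{-n\tau_0^2/2}$.

Set $\mu_n:=nR_\tau+\frac12\log n$, with $R_\tau$ defined in (14) below. It is the rate at which the sphere packing exponent equals $\tau^2/2$, although the proofs do not use this fact. Our theorems follow from three propositions.

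**Proposition 1.** For every $L\ge1$,
$$\log M_L\le\mu_n+n(K\tau)^L+K,\qquad\log N_L\le\mu_n+\log L+n(K\tau)^L+K.$$

**Proposition 2.** Let $1\le L\le\log n$, and let $Q^{(1)},\dots,Q^{(L)}$ be any product distributions. There are $\mathbf x\in\mathcal X^n$ and $A\subseteq\mathcal Y^n$ such that $W^n_{\mathbf x}(A)\ge1-\varepsilon$ and
$$Q^{(l)}(A)\le\exp\{-\mu_n-n(c\tau)^L+KL\}\qquad\text{for all }l.$$

**Proposition 3.** We have $\log M^*\ge\mu_n-K$. Moreover, $\log N_L\ge\mu_n+\log L-K$ for every $L\ge1$.

Proposition 2 is the main step. One input word defeats all $L$ distributions, so choosing a different member of the list for each codeword does not help.

**Theorem 3.** For a regular channel, under (6), every $L\ge1$ satisfies
$$n(c\tau)^L-K\ \le\ \log\frac{M_L}{M^*}\ \le\ n(K\tau)^L+K.$$

**Theorem 4.** For a regular channel, under (6), every $L\ge1$ satisfies
$$\max\{\log L,\ n(c\tau)^L\}-K\ \le\ \log\frac{N_L}{M^*}\ \le\ \log L+n(K\tau)^L+K.$$

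**Corollary 1.** Let $W$ be regular, let $n\to\infty$, and call $\log(M_L/M^*)$ the loss.

- a) For fixed $\varepsilon<1/2$, the loss is $\Theta(\sqrt n)$ for $L=1$ and bounded for $L=2$.
- b) Let $\log(1/\varepsilon)=\Theta(n^b)$ with $0<b<1$. The loss is $\Theta(n^{1-L(1-b)/2})$ for $L<2/(1-b)$ and bounded for $L\ge2/(1-b)$.
- c) Let $\varepsilon=e^{-nE}$ with $0<E\le\tau_0^2/2$. The loss is $\Theta(n)$ for each fixed $L$. For a bounded loss, $\Theta(\log n)$ distributions are necessary and sufficient. Furthermore,
$$\min_L\log\frac{N_L}{M^*}=\log\log n+O(1).$$

By Theorem 4, the converse of [1] loses at least $(|\mathcal Y|-1)\log n-K$. Its $\nu_n$ distributions can be replaced by two in case a), and by $\lceil2/(1-b)\rceil$ in case b). In case c), the best i.i.d. list overestimates the code size by a factor $\Theta(\log n)$, and no bounded number of product distributions gives even the correct rate.

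Grouping letters into blocks of a fixed length $j$ dividing $n$ changes only the constants, since $W^j$ is regular whenever $W$ is.

## IV. Proofs of the Results

We decrease $\tau_0$ and increase $n_0$ finitely many times without comment. Write $P\cdot f=\sum_xP(x)f(x)$, and set
$$\bar v:=P^*\cdot v,\qquad\Delta:=e^{-z^2/2}/\sqrt n.$$
We begin with three lemmas.

Call a sum $Z$ of $n$ independent random variables *admissible* if each term is at most $B$ in absolute value and $\mathrm{Var}\,Z\ge n/B$. In every application, $B$ depends only on $W$. The Berry–Esseen theorem and summation over unit intervals give, for all real $\xi$ and all $\theta\ge1/2$,
$$\Pr\{\xi\le Z\le\xi+1\}\le\frac K{\sqrt n},\qquad\mathrm E\big[e^{-\theta(Z-\xi)}1\{Z\ge\xi\}\big]\le\frac K{\sqrt n}.\tag{7}$$

For $0<s\le1/2$, the *$s$-tilt* is the probability measure $\widetilde\Pr$ with density proportional to $e^{-sZ}$. Let $m=\tilde{\mathrm E}Z$, and define $\zeta>0$ by $\zeta^2/2=D(\widetilde\Pr\|\Pr)$. Then
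$$\frac{d\Pr}{d\widetilde\Pr}=e^{s(Z-m)-\zeta^2/2}.\tag{8}$$
The first lemma uses the classical combination of tilting and the Berry–Esseen theorem; compare [11, Lemma 3.4].

**Lemma 1.** For an admissible sum, $cs\sqrt n\le\zeta\le Ks\sqrt n$. Given $J\ge1$, there are $k,s_0,n_0>0$, depending only on $B$ and $J$, such that for $s\le s_0$ and $n\ge n_0$,
$$\Pr\{Z\le m+k\}\ge\Phi(-\zeta)+Je^{-\zeta^2/2}/\sqrt n,\tag{9}$$
$$\Pr\{Z\le m-k\}\le\mathrm E\min\{1,e^{m-k-Z}\}\le\Phi(-\zeta)-Je^{-\zeta^2/2}/\sqrt n.\tag{10}$$

*Proof:* Let $\Lambda(s)=\log\mathrm Ee^{-sZ}$. Since $|\Lambda'''|\le2B\Lambda''$, the tilted variance $\sigma^2=\Lambda''(s)$ has order $n$. From $\zeta^2/2=\int_0^sr\Lambda''(r)\,dr$ we get $\zeta=s\sigma e^{O(s)}$, which proves the first claim.

The function
$$\chi(w):=e^{w^2/2}\Phi(-w)=\int_0^\infty e^{-wu}\,d\Phi(u)$$
satisfies $|\chi'(w)|\le w^{-2}$. Hence $\chi(s\sigma)=\chi(\zeta)+O(1/\sigma)$.

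For $|j|\le1/s$, the function $u\mapsto e^{su}1\{u\le j\}$ has total variation at most $2e$. By (8) and the Berry–Esseen theorem under the tilt,
$$e^{\zeta^2/2}\Pr\{Z\le m+j\}=\chi(\zeta)+\int_0^je^{su}\,d\Phi(u/\sigma)+O(n^{-1/2}).$$
By (8), and by (7) under the tilt,
$$e^{\zeta^2/2}\,\mathrm E\big[e^{m-k-Z}1\{Z>m-k\}\big]=O(n^{-1/2}).$$
The implied constants depend only on $B$. For $j=\pm k$ with $k\le\min\{1/s,\sigma\}$, the integral has the sign of $j$ and absolute value at least $ck/\sqrt n$. Choose $k$ large, and then choose $s_0$ and $n_0$. ∎

Define the Rényi divergence of order $1-s$ and the tilted row by
$$d_x(s,q):=-\frac1s\log\sum_yW_x(y)^{1-s}q(y)^s,\qquad V_x^{s,q}:=W_x^{1-s}q^se^{sd_x(s,q)}.$$
For positive $q$ these are analytic, including at $s=0$. We have $d_x(0,q)=D(W_x\|q)$ and $\partial_sd_x(0,q^*)=-v(x)/2$. With $V=V_x^{s,q}$, direct calculation gives
$$\frac{\partial d_x}{\partial q(y)}=-\frac{V(y)}{q(y)},\qquad D(V\|W_x)=-s^2\partial_sd_x,\qquad\mathrm E_V\log\frac{W_x}q=d_x-\frac{D(V\|W_x)}s.\tag{11}$$

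**Lemma 2.** For $s$ in a two-sided neighborhood of $0$ there is an analytic family $(P_s,q_s,C_s)$, equal to $(P^*,q^*,C)$ at $s=0$, with the following properties. The vectors $P_s$ and $q_s$ are positive distributions on $\mathcal S$ and $\mathcal Y$, and with $V_x^s:=V_x^{s,q_s}$,
$$d_x(s,q_s)=C_s\quad(x\in\mathcal S),\qquad\sum_xP_s(x)V_x^s=q_s.\tag{12}$$

*Proof:* When $P$ and $q$ are each required to sum to one, (12) is a square system. A vector $(\dot P,\dot q,\dot C)$ in the kernel of its Jacobian at $s=0$ satisfies
$$\dot q=\sum_x\dot P(x)W_x,\qquad-\sum_yW_x(y)\frac{\dot q(y)}{q^*(y)}=\dot C\quad(x\in\mathcal S).$$
Multiplying the second equation by $\dot P(x)$ and summing gives $\sum_y\dot q(y)^2/q^*(y)=0$. Thus $\dot q=0$ and $\dot C=0$, and linear independence gives $\dot P=0$. The implicit function theorem applies. ∎

Let $b_s(x):=-2(\partial_sd_x)(s,q_s)$, so that $D(V_x^s\|W_x)=s^2b_s(x)/2$ and $b_0=v$. Differentiating the first equation of (12), and averaging over $P_s$, gives
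$$\dot C_s=-\tfrac12P_s\cdot b_s,\qquad\sum_yW_x(y)\frac{\dot q_0(y)}{q^*(y)}=\frac{\bar v-v(x)}2\quad(x\in\mathcal S).\tag{13}$$
Let $s_\tau=\tau/\sqrt{\bar v}+O(\tau^2)$ be the analytic solution of $s\sqrt{P_s\cdot b_s}=\tau$. Define
$$h_\tau(s):=C_s-\frac{1-s}{2s}\tau^2,\qquad R_\tau:=h_\tau(s_\tau).\tag{14}$$
Then $h_\tau'(s_\tau)=0$ by (13), and $R_\tau=C+O(\tau)$.

The third lemma produces the power $\tau^L$ in the lower bound.

**Lemma 3.** Let $\alpha,\gamma,T>0$, and define $\omega>0$ by $\sinh^2\omega=\gamma/\alpha$. Let $\phi_1,\dots,\phi_L$ be continuous on $[-T,T]$. Suppose that each $\phi_l(t)-\alpha t^2$ is convex and that $\phi_l(t)\ge-\gamma t^2$. Then
$$\max_t\min_l\phi_l(t)\ \ge\ \frac{\gamma T^2}{\sinh^2(L\omega)}\ \ge\ 4\gamma T^2\Big(\frac\alpha{4(\alpha+\gamma)}\Big)^L.$$

*Proof:* Take any $\kappa>0$ for which the intervals $\{\phi_l\le\gamma\kappa^2\}$ cover $[-T,T]$. Let $[t_-,t_+]$ be one of them. For $t$ in this interval, convexity gives
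$$-\gamma t^2\le\phi_l(t)\le\gamma\kappa^2-\alpha(t-t_-)(t_+-t).$$
Write $t_\pm=\kappa\sinh(\xi\pm\theta)$ with $\theta\ge0$. Then $t_-+t_+=2\kappa\sinh\xi\cosh\theta$ and $t_-t_+=\kappa^2(\sinh^2\xi-\sinh^2\theta)$. At $t=\kappa\sinh\xi/\cosh\theta$ we therefore have
$$(t-t_-)(t_+-t)=(t^2+\kappa^2)\sinh^2\theta.$$
This is nonnegative, so $t$ lies in the interval. It follows that $\alpha\sinh^2\theta\le\gamma$, that is, $\theta\le\omega$.

Each interval thus has length at most $2\omega$ in the coordinate $\operatorname{arsinh}(t/\kappa)$. Hence $\operatorname{arsinh}(T/\kappa)\le L\omega$, which gives the first inequality. The second follows from $2\sinh(L\omega)\le(2\cosh\omega)^L$. ∎

### Proof of Proposition 1

Write $q_{[\eta]}:=q_{s_\tau+\eta}$. Choose $g>0$ with $D(W_x\|q^*)\le C-6g$ for all $x\notin\mathcal S$. Choose $\eta_0>0$ so that, for $|\eta|\le\eta_0$, replacing $q^*$ by $q_{[\eta]}$ changes each $D(W_x\|q^*)$ by at most $g$ and reduces each $v(x)$, $x\in\mathcal S$, by at most half.

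Fix $\mathbf x$ of type $P$. Let $Z=\log(W^n_{\mathbf x}/q_{[\eta]}^n)$, considered under $W^n_{\mathbf x}$.

*One distribution:* Suppose that $P(\mathcal S)\ge1/2$. Then $Z$ is admissible. By Lemma 1 and continuity, there is a tilt $s\in[\tau/K_1,K_1\tau]$ with $\zeta=z$, for a constant $K_1$. Enlarge $K_1$ so that this interval contains $s_\tau$. By (11),
$$m=nR_\tau-\frac{z^2}2+n\sum_xP(x)F_x(s,\eta),\tag{15}$$
where
$$F_x(s,\eta):=d_x(s,q_{[\eta]})-\frac{1-s}{2s}\tau^2-R_\tau.$$

For $x\in\mathcal S$ we have $F_x(s_\tau+\eta,\eta)=h_\tau(s_\tau+\eta)-R_\tau$, which vanishes with its derivative at $\eta=0$. We may thus set
$$f(x):=\partial_sF_x(s_\tau,0)=-\partial_\eta F_x(s_\tau,0).$$
The last expression shows that $|f(x)|\le T$ for a constant $T>0$.

On $[\tau/K_1,K_1\tau]\times[-\eta_0,\eta_0]$ we have $\partial_s^2F_x=-\tau^2/s^3+O(1)\le-c/\tau$, and the other second derivatives are bounded. With $\xi=s-s_\tau$, Taylor's theorem gives
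$$F_x(s,\eta)\le f(x)(\xi-\eta)-c\xi^2/\tau+K\eta^2.$$
For $x\notin\mathcal S$ this holds with $f(x):=0$, since $F_x\le-4g$ and $\xi^2/\tau=O(\tau)$.

Put $t=P\cdot f\in[-T,T]$. Averaging over $P$ and maximizing over $\xi$ gives
$$\sum_xP(x)F_x(s,\eta)\le G(t,\eta)-\eta^2,\qquad G(t,\eta):=\alpha t^2-t\eta+\gamma\eta^2,\tag{16}$$
where $\alpha/\tau$ and $\gamma$ are positive constants.

*Choice of the list:* Set
$$\theta:=4\alpha\gamma\le\tfrac12,\qquad\eta_j:=\frac{T\theta^j}{2\gamma},\qquad\delta_j:=\frac{T^2\theta^j}{4\gamma}.$$
Let $H_L$ consist of $\pm\eta_j$ for $1\le j\le j_0:=\lfloor L/2\rfloor$, together with $0$ if $L$ is odd. It has $L$ elements, all of size $O(\tau)$. We claim that
$$\min_{\eta\in H_L}G(t,\eta)\le\delta_L\qquad(|t|\le T).$$
By symmetry, assume $t\ge0$.

- If $T\theta^j\le t\le T\theta^{j-1}$ with $1\le j\le j_0$, then $\gamma\eta_j\le t/2$ and $\alpha t\le\eta_j/2$. Hence $G(t,\eta_j)\le0$.
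- If $t\le T\theta^{j_0}$ and $L$ is even, then $G(t,\eta_{j_0})\le\gamma\eta_{j_0}^2=\delta_L$.
- If $t\le T\theta^{j_0}$ and $L$ is odd, then $G(t,0)\le\alpha T^2\theta^{2j_0}=\delta_L$.

Take $k$ from Lemma 1 with $J=1$, and let $\lambda:=nR_\tau-z^2/2+n\delta_L+k$. By (9), (15) and (16), some $\eta\in H_L$ satisfies
$$W^n_{\mathbf x}\big\{\log(W^n_{\mathbf x}/q^n_{[\eta]})\le\lambda-n\eta^2\big\}\ge\varepsilon+\Delta.\tag{17}$$

If $P(\mathcal S)<1/2$, then $\mathrm EZ\le n(C-2g)$, while $\lambda-n\eta^2\ge n(C-g)$. By Chebyshev's inequality the probability in (17) is then at least $3/4$. So (17) holds for every $\mathbf x$, with some $\eta\in H_L$.

*The two bounds:* By (17), $N_L\le Le^\lambda/\Delta$. Since $\delta_L\le(K\tau)^L$, this is the claimed bound on $N_L$.

For $M_L$, let $L'$ be the least $j\ge1$ with $n\delta_j\le1$. As $M_L$ is nonincreasing in $L$, it suffices to treat $L\le L'$. Use
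$$Q=\frac1\Omega\sum_{\eta\in H_L}e^{-n\eta^2}q^n_{[\eta]},\qquad\Omega=\sum_{\eta\in H_L}e^{-n\eta^2}.$$
For $2\le 2j\le L-1$ we have $n\gamma\eta_j^2=n\delta_{2j}\ge2^{L-1-2j}$. Thus
$$\Omega\le3+2\sum_{i\ge0}e^{-2^i/\gamma}\le K.$$
Apply (4) to the single distribution $Q$ at the threshold $\lambda+\log\Omega$. With (17), this gives $M_L\le\Omega e^\lambda/\Delta$. ∎

### Proof of Proposition 2

Write $Q^{(l)}=q_{l,1}\times\dots\times q_{l,n}$. The factors may have zeros.

*A segment of input distributions:* Choose $x',x''\in\mathcal S$ with $v(x')\ne v(x'')$. For $|t|\le T$, where $T$ is now a small constant, set
$$u=1_{x'}-1_{x''},\qquad P^t=P_{s_\tau}+tu,\qquad\bar v_t=\bar v+t\,u\cdot v.$$
The equation $\vartheta\sqrt{P^t\cdot b_{\tau\vartheta}}=1$ has an analytic solution $\vartheta(\tau,t)$ near $(0,0)$, with $\vartheta(0,t)=\bar v_t^{-1/2}$. Let $s(t)=\tau\vartheta(\tau,t)$. Then $s(0)=s_\tau$, $|s(t)-s_\tau|\le K\tau|t|$, and
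$$\sum_xP^t(x)D(V_x^{s(t)}\|W_x)=\tau^2/2.\tag{18}$$

For $x\in\mathcal S$ and $q\in\mathcal P(\mathcal Y)$, define
$$a_x(s,q):=\sum_yV_x^s(y)\frac{q(y)}{q_s(y)},$$
$$\psi(t,q):=h_\tau(s(t))-R_\tau-\sum_xP^t(x)\log a_x(s(t),q).$$
Since $W$ is positive, $c\le a_x\le K$ on the whole simplex. We claim that, for some constant $c_1>0$,
$$\psi(t,q)\ge-Kt^2,\qquad\partial_t^2\psi(t,q)\ge\tau\big(4c_1-K\|q-q^*\|_1\big).\tag{19}$$

For the first bound, $h_\tau'(s_\tau)=0$ and $h_\tau''=O(1/\tau)$ between $s_\tau$ and $s(t)$. So $h_\tau(s(t))-R_\tau\ge-K\tau t^2$. Also, $\sum_xP_s(x)a_x(s,q)=1$ by (12). Jensen's inequality then gives
$$\sum_xP^t(x)\log a_x(s(t),q)\le D(P^t\|P_{s(t)})\le Kt^2.$$

For the second bound, write $h_\tau(s(t))=C_{\tau\vartheta}-\tau/(2\vartheta)+\tau^2/2$. This shows that $\psi$ is smooth in $(\tau,t,q)$ on $[0,\tau_0]\times[-T,T]\times\mathcal P(\mathcal Y)$. At $\tau=0$ it is affine in $t$. Hence $\tau^{-1}\partial_t^2\psi$ extends to a Lipschitz function on this compact set. By (13),
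$$C_s=C-\tfrac s2\bar v+O(s^2),\qquad\log a_x(s,q^*)=\tfrac s2\big(v(x)-\bar v\big)+O(s^2).$$
Consequently,
$$\psi(t,q^*)+R_\tau=C-\tau\sqrt{\bar v_t}+O(\tau^2).$$
The value of $\tau^{-1}\partial_t^2\psi$ at $(0,0,q^*)$ is therefore $(u\cdot v)^2/(4\bar v^{3/2})>0$. This proves (19) for small $T$ and $\tau_0$.

*Choice of $t$:* Fix $0<\varrho\le\frac14\min_yq^*(y)$ with $K\varrho\le2c_1$, where $K$ is the constant in (19). Call $l$ *near* if $\frac1n\sum_i\|q_{l,i}-q^*\|_1\le\varrho$, and *far* otherwise.

For $0<r<1$, the function $d_x(r,\cdot)$ is continuous on $\mathcal P(\mathcal Y)$, and it increases to $D(W_x\|\cdot)$ as $r\downarrow0$. By Pinsker's inequality,
$$\sum_xP^*(x)D(W_x\|q)=C+D(q^*\|q)\ge C+\tfrac12\|q-q^*\|_1^2.$$
By compactness, there is one constant $r$ such that
$$\sum_xP^*(x)d_x(r,q)>C+\tfrac12\|q-q^*\|_1^2-\varrho^2/8\qquad\text{for all }q.$$
Decrease $T$ and $\tau_0$ so that replacing $P^*$ by $P^t$ changes the left side by at most $\varrho^2/8$. Then
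$$\frac1n\sum_i\sum_xP^t(x)d_x(r,q_{l,i})\ge C+\varrho^2/4\qquad(l\text{ far},\ |t|\le T).\tag{20}$$

For near $l$, put $\phi_l(t)=\frac1n\sum_i\psi(t,q_{l,i})$. By (19), Lemma 3 applies with $\alpha=c_1\tau$ and $\gamma=K$. We can therefore fix $t$ such that
$$\phi_l(t)\ge(c\tau)^L\qquad\text{for all near }l.\tag{21}$$
If no index is near, take $t=0$. From now on $s=s(t)$.

*Choice of the input word:* We use the linear algebra rounding familiar from Beck and Fiala [12]. For $x\in\mathcal S$, define the bounded functions
$$g_{0,i}(x)=D(V_x^s\|W_x),\qquad g_{l,i}(x)=\begin{cases}-\log a_x(s,q_{l,i}),&l\text{ near},\\ d_x(r,q_{l,i}),&l\text{ far}.\end{cases}$$
Consider the nonempty polytope of $(p_1,\dots,p_n)\in\mathcal P(\mathcal S)^n$ satisfying
$$\sum_ip_i\cdot g_{l,i}=\sum_iP^t\cdot g_{l,i},\qquad0\le l\le L.$$
It has $n+L+1$ equality constraints, so a vertex has at most $n+L+1$ nonzero coordinates. At a vertex, all but at most $L+1$ of the $p_i$ are therefore point masses.

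Fix a vertex, and let $x_i$ maximize $g_{0,i}$ over the support of $p_i$. Then
$$\Big|\sum_ig_{l,i}(x_i)-\sum_iP^t\cdot g_{l,i}\Big|\le KL\qquad(1\le l\le L).\tag{22}$$
Put $\zeta^2/2=\sum_ig_{0,i}(x_i)$. From (18) and $0\le g_{0,i}\le Ks^2$ we get
$$z^2\le\zeta^2\le z^2+KLs^2.\tag{23}$$

*The test:* Under $W^n_{\mathbf x}$, the sum $Z=\log(W^n_{\mathbf x}/q_s^n)$ is admissible. Its $s$-tilt is $\prod_iV^s_{x_i}$, with divergence $\zeta^2/2$ and mean $m=nC_s-\zeta^2/(2s)$. Take $k$ from Lemma 1 with $J=1$, and set
$$A:=\{Z>m-k\}\ \cap\bigcap_{l\text{ far}}\Big\{Q^{(l)}<e^{-n(C+\varrho^2/8)}W^n_{\mathbf x}\Big\}.$$
By (10) and (23), the first event fails with probability at most $\varepsilon-e^{-\zeta^2/2}/\sqrt n$.

For far $l$, apply Markov's inequality to $(Q^{(l)}/W^n_{\mathbf x})^r$, whose mean is $\exp\{-r\sum_ig_{l,i}(x_i)\}$. By (20) and (22), the corresponding event fails with probability at most $e^{-rn\varrho^2/8+KL}$. Since $L\le\log n$, and since we may assume $\tau_0^2\le r\varrho^2/8$, these probabilities sum to at most $e^{-\zeta^2/2}/\sqrt n$. Hence $W^n_{\mathbf x}(A)\ge1-\varepsilon$.

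*Probability of $A$ under the list:* For far $l$ we have $Q^{(l)}(A)\le e^{-n(C+\varrho^2/8)}$, which is stronger than required.

For near $l$, let $\tilde Q$ be the product distribution whose $i$-th factor is proportional to $V^s_{x_i}q_{l,i}/q_s$. The normalizing constant of that factor is $a_{x_i}(s,q_{l,i})$. Since $V_x^s/q_s=(W_x/q_s)^{1-s}e^{sC_s}$ for $x\in\mathcal S$,
$$Q^{(l)}=\tilde Q\,\exp\Big\{-(1-s)Z-nsC_s-\sum_ig_{l,i}(x_i)\Big\}.$$
At least half of the $q_{l,i}$ lie within $2\varrho$ of $q^*$. The corresponding factors of $\tilde Q$ have all entries bounded below by a constant. Also, $\log(W_x/q_s)$ has range of length at least $c$ for $x\in\mathcal S$. So $Z$ is admissible under $\tilde Q$, and
$$\begin{aligned}Q^{(l)}(A)&\overset{\rm(a)}\le\frac K{\sqrt n}\exp\Big\{-nC_s+\frac{1-s}{2s}\zeta^2-\sum_ig_{l,i}(x_i)\Big\}\\&\overset{\rm(b)}\le\frac1{\sqrt n}\exp\Big\{-nh_\tau(s)-\sum_iP^t\cdot g_{l,i}+KL\Big\}\\&=\exp\{-\mu_n-n\phi_l(t)+KL\}.\end{aligned}$$
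Here (a) uses (7) and the value of $m$, and (b) uses (22) and (23). The bound (21) finishes the proof. ∎

### Proof of Proposition 3

Let $s=s_\tau$, $P=P_s$, $q=q_s$ and $\rho=s/(1-s)$. For $x\in\mathcal S$, define
$$\imath(x,y):=\log\frac{V_x^s(y)}{q(y)}=(1-s)\log\frac{W_x(y)}{q(y)}+sC_s.$$
Let $(X_i,Y_i)$ be i.i.d. with law $P\times W$, and let $Z=\sum_i\imath(X_i,Y_i)$. This sum is admissible. Its $\rho$-tilt is $(P\times V^s)^n$, with $\zeta=z$ and $m=nR_\tau$.

By (12), $Y^n$ has law $q^n$ under the tilt. Given $Y^n=\mathbf y$, the $X_i$ are then independent with laws $P(x)e^{\imath(x,y_i)}$.

Let $w$ be the least entry of $W$, and let $\mathcal G$ be the set of words in which each output letter occurs at least $wn/2$ times. Hoeffding's inequality gives
$$\Pr\{Y^n\notin\mathcal G\}\le|\mathcal Y|e^{-nw^2/2}\le\Delta.$$
Some column of $W$ is nonconstant on $\mathcal S$. Hence, under the tilt and conditionally on any $\mathbf y\in\mathcal G$, the sum $Z$ is admissible and (7) applies.

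*Random coding:* This is the argument of [13, Theorem 53], with the tilted metric used in [14]. For an independent word $\bar X^n\sim P^n$ and for $\mathbf y\in\mathcal G$, (7) gives
$$\Pr\Big\{\sum_i\imath(\bar X_i,y_i)\ge\xi\Big\}=\tilde{\mathrm E}\big[e^{-Z}1\{Z\ge\xi\}\,\big|\,\mathbf y\big]\le\frac{K_2e^{-\xi}}{\sqrt n}.$$
Draw $M$ codewords independently from $P^n$, and decode by maximizing $\sum_i\imath$. By the union bound, the expected error probability is at most
$$\Delta+\mathrm E\min\{1,\,(M-1)K_2n^{-1/2}e^{-Z}\}.$$
By (10), this is at most $\varepsilon$ for $M=\lceil\sqrt n\,e^{m-k}/K_2\rceil$. Thus $\log M^*\ge\mu_n-K$.

*The factor $L$:* Let $\Xi(\mathbf y)=nD(P_{\mathbf y}\|q)$, where $P_{\mathbf y}$ is the type of $\mathbf y$. Every i.i.d. distribution is pointwise at most $q^ne^{\Xi}$. Bounding relative entropy by chi-square divergence and using Hoeffding's inequality gives $\widetilde\Pr\{\Xi>j\}\le Ke^{-cj}$ for $j\ge0$.

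Since $\rho=O(\tau)$ is small, (8) and the conditional form of (7) give, for every $k\ge0$,
$$\Pr\{Y^n\in\mathcal G,\ m-k<Z\le m-k+\Xi\}\le K\Delta\,\tilde{\mathrm E}\big[(1+\Xi)e^{\rho\Xi}\big]\le K_3\Delta.$$
The constant $K_3$ does not depend on $k$. Now take $k$ from Lemma 1 with $J=K_3+1$. By (10), the event
$$A:=\{Y^n\in\mathcal G,\ Z-\Xi>m-k\}$$
has probability at least $1-\varepsilon$. Another conditional application of (7) gives
$$\sum_{(\mathbf x,\mathbf y)\in A}P^n(\mathbf x)q^n(\mathbf y)e^{\Xi(\mathbf y)}=\tilde{\mathrm E}\big[e^{-(Z-\Xi)}1_A\big]\le Ke^{-\mu_n}.$$
By (4), every i.i.d. list satisfies $\pi(\lambda)-\varepsilon\le Ke^{\lambda-\mu_n}$. Therefore $N_L\ge Le^{\mu_n}/K$. ∎

### Proofs of Theorems 3 and 4 and of Corollary 1

We may assume $K\tau_0\le1/e$ in Proposition 1. Apply that proposition with $L=\lceil\log n\rceil$. Together with (5) and Proposition 3, it gives
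$$|\log M^*-\mu_n|\le K.\tag{24}$$
Both upper bounds now follow from Proposition 1.

For the lower bound, take $p$ in (1) to be the point mass at the word of Proposition 2, and use the test $1_A$. By (24), there are constants $c_2>0$ and $K_4\ge1$ with
$$\log(M_L/M^*)\ge n(c_2\tau)^L-K_4L\qquad(L\le\log n).$$
Set $c=c_2/2$, and assume $c\tau_0\le1/e$. If $n(c\tau)^L\le K_4$, the lower bound of Theorem 3 follows from (5). Otherwise $L\le\log n$, and
$$n(c_2\tau)^L\ge(1+L)\,n(c\tau)^L\ge n(c\tau)^L+K_4L.$$
This proves Theorem 3. The lower bound of Theorem 4 follows from Theorem 3, Proposition 3, (5) and (24).

In cases a) and b) of Corollary 1, $\tau$ has order $n^{-1/2}$ and $n^{-(1-b)/2}$ respectively, and Theorem 3 gives the claims.

In case c), $\tau\to\sqrt{2E}$, so the loss is $\Theta(n)$ for fixed $L$. If $L\le\frac{\log n}{2\log(1/(c\tau))}$, both theorems give a loss of at least $\sqrt n-K$. Every larger $L$ has $\log L\ge\log\log n-O(1)$. The choice $L=\lceil\log n\rceil$ gives the matching upper bounds. ∎

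## Appendix: Proof of Property 1

Fix $S\subseteq\mathcal X$ with $2\le|S|\le|\mathcal Y|$. Let $U_S$ be the set of positive stochastic matrices $(W_x)_{x\in S}$ with linearly independent rows. For such a matrix, maximize
$$H(PW)-\sum_xP(x)H(W_x)$$
over real vectors $P$ with $\sum_xP(x)=1$ and $PW\ge0$. The domain is compact and the function is strictly concave. The maximizer has $q:=PW>0$, because entropy has infinite inward slope at the boundary.

Stationarity says that the divergences $D(W_x\|q)$, $x\in S$, are equal. So $q$ is the unique positive point of the affine hull of the rows with this property. The Hessian is nondegenerate, and hence $q$ and the variances $v(x)=\mathrm{Var}_{W_x}\log(W_x/q)$ are analytic on $U_S$.

We show that these variances are not always equal. Choose a positive distribution $q$ and a vector $h$ with $\sum_yh(y)=0$ and $m_3:=\sum_yh(y)^3/q(y)^2\ne0$. For $p=q+th$, Taylor expansion gives
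$$\mathrm{Var}_p\log(p/q)=2D(p\|q)+m_3t^3/3+O(t^4).$$
Small $t_-<0<t_+$ with equal divergences therefore give two rows with different variances, and $q$ lies between them. The level set of $D(\cdot\|q)$ through these rows bounds a convex body with nonempty interior. We can thus add rows from this level set to obtain a point of $U_S$.

The set $U_S$ consists of the affinely independent tuples in an open simplex. It is connected if $|S|<|\mathcal Y|$. If $|S|=|\mathcal Y|$, it has two components, exchanged by swapping two rows. So the symmetric analytic function $\sum_{x,x'}(v(x)-v(x'))^2$ vanishes only on a null subset of $U_S$.

Level sets of $D(\cdot\|q)$ are null. By Fubini's theorem, almost every $W$ therefore has the following properties:

- It is positive, and any set of at most $|\mathcal Y|$ rows is linearly independent.
- For every $S$ as above, the variances on $S$ are not all equal.
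- For every such $S$, no row outside $S$ lies on the level set determined by $S$.

Such a channel has $C>0$. It has a capacity achieving input whose support $S$ satisfies $2\le|S|\le|\mathcal Y|$, and $D(W_x\|q^*)=C$ on that support [15, Section 4.5]. Hence $q^*$ is the point $q$ determined by $S$, and $\mathcal S=S$. The channel is regular. ∎
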